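# GLIDE: Gradient Accumulation Along a Lagged Update for Maximal Learning Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lagged AllReduce with gradient accumulation (LAGA) hides communication behind $\tau$ micro-batches that are all evaluated at the same parameters. We ask what can be gained by evaluating them at different parameters, and answer this for linear optimizers with constant coefficients. Call such an optimizer safe if, without noise, it converges on every $L$-smooth non-convex function that is bounded below. We prove that the supremum of safe effective learning rates is exactly $4\tau/L$, with or without the lag, whereas ordinary accumulation is limited to $4/L$. For condition number $\kappa$, the best safe method needs $\Theta(\kappa/\tau+\sqrt\kappa)$ AllReduce operations per constant-factor error reduction. The count is $(1+o(1))\kappa/(8\tau)$ when $\tau=o(\sqrt\kappa)$. For lagged methods whose micro-batches stay on the update segment, it is $\Theta(\kappa/\tau+\kappa^{2/3})$. One algorithm, GLIDE, attains all of these bounds with the communication schedule of LAGA.**

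***Index Terms*—gradient accumulation, non-convex optimization, momentum, lower bounds**

## 1. Introduction

Data-parallel training alternates between computing gradients and averaging them with an AllReduce. For large models the averaging can take longer than the computation. Hakimi et al. [8] remove the resulting idle time with LAGA, in which each worker accumulates $\tau$ micro-batches while the previous AllReduce runs in the background.

Busy workers do not necessarily make faster progress. The micro-batches of LAGA share one parameter vector, so when the noise is small they repeat one computation $\tau$ times. The experiments in [8] multiply the learning rate by $\tau$, following the linear scaling rule [6]. The accompanying theorem, however, requires $\eta\le1/L$ for every $\tau$.

Standard momentum guarantees do not close this gap. With momentum coefficient $\gamma$, the effective learning rate is $h=\eta/(1-\gamma)$, and the classical non-convex guarantee for the heavy-ball method requires $h<2/L$ [19] [15]. That method fails to accelerate even on the class of strongly convex functions [5] [10]. Under convexity, momentum can be redesigned to accelerate despite a delay [4] [7]. Under a Lipschitz Hessian, non-convex acceleration is available through restarts [12], projections [16], randomized parameters [9] and a recent restart-free scheme [18].

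Accumulation has a freedom that one large batch lacks. Its micro-batches run one after another, so the parameters can move between them without any communication. *Where should the micro-batches be evaluated, and how large a learning rate does the best choice allow?* We know of no earlier work that determines this.

Our algorithm combines known ideas. Averaging the gradient along the update gives the discrete gradient of geometric integration [14], which also underlies online-to-non-convex conversion [3]. Extrapolated evaluation points have been used against delay [11] and for large batches [13]. The closest algorithm is that of Patitucci, Jiang and Mokhtari [16], which combines one midpoint gradient, one extrapolated hint and a projection. GLIDE is a lagged multi-point version of their update, with friction in place of the projection. Our contributions are the following:

- We prove an exact linear scaling law: effective learning rate $h$ can be made safe if and only if $h<4\tau/L$.
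- We determine the best convergence rate of a safe method, including its leading constant for $\tau=o(\sqrt\kappa)$. The lower bound allows synchronous methods, and the upper bound holds with the lag.
- We prove a tight $\kappa^{2/3}$ barrier for lagged methods that never evaluate outside the current update segment.
- We prove a stochastic non-convex guarantee for GLIDE without bounded gradients or a Lipschitz Hessian, and a global accelerated rate on strongly convex functions.

## 2. Problem Setting

There are $N$ workers with identical replicas of the parameters. They minimize $f=\frac1N\sum_if_i$, where $f_i(x)=\mathbb E F_i(x;\xi)$. A *window* consists of $\tau$ micro-batches and ends by launching an AllReduce of one vector $u^t$.

A *filter* is a real rational function $w(\zeta)=\sum_{k\ge0}w_k\zeta^k$ with no pole in $|\zeta|\le1$. It acts on sequences by $(wu)^t=\sum_kw_ku^{t-k}$. Without noise, a *linear $\tau$-point method* has the form

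$$v^t=-(wu)^t,\quad x^{t+1}=x^t+v^t,\quad y_j^t=x^t+(p_ju)^t,\quad u^t=\sum_{j=1}^{\tau}\big(a_j\nabla f(y_j)\big)^t.\tag{1}$$

Here $w,p_j,a_j$ are filters with $w(0)=p_j(0)=0$ and $\sum_ja_j(1)=1$. The *effective learning rate* is $h=w(1)>0$. The method is *lagged* if also $w'(0)=p_j'(0)=0$, so that window $t$ does not need $u^{t-1}$. The messages and gradients at negative times form the *history*, and a run starts *from rest* if they are zero.

Synchronous SGD (SSGD) and LAGA are one-point methods for any amount of accumulation. They have $y^t=x^t+v^t$ and the following filters:

| SSGD | LAGA-SGD | LAGA-SGDM | LAGA-SGDN |
|---|---|---|---|
| $\eta\zeta$ | $\eta\zeta^2$ | $\dfrac{\eta\zeta^2}{1-\gamma\zeta}$ | $\eta\zeta^2\Big(1+\dfrac{\gamma}{1-\gamma\zeta}\Big)$ |

A method is **safe** if $v^t\to0$ and $\nabla f(x^t)\to0$ for every $L$-smooth $f$ that is bounded below, every $x^0$ and every bounded history. We let $f$ be defined on any Hilbert space, so safety is a dimension-free property.

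To measure speed, fix $0<\mu<L$ and let $\kappa=L/\mu$. Run the method on $\lambda x^2/2$ from rest with $x^0=1$, and define its *rate*

$$\rho=\sup_{\lambda\in[\mu,L]}\ \limsup_{t\to\infty}|x^t|^{1/t}.$$

A constant-factor error reduction then takes about $1/(1-\rho)$ windows. Below, $C$ and $O(\cdot)$ denote absolute constants.

## 3. Learning Rate Ceiling Analysis

This section bounds every safe method, lagged or not. The proofs normalize $L=1$. The first one uses a function that looks linear wherever it is sampled, in the spirit of the examples in [2].

**Theorem 1.** *Every safe linear $\tau$-point method has $h<4\tau/L$. If $h\ge4\tau/L$, the method fails from rest in dimension one.*

*Proof.* Run the method from rest on the function $x\mapsto x$, with $x^0=0$. Filter coefficients decay geometrically, so $u^t\to1$ and $v^t\to-h$ geometrically. Hence $y_j^t=-ht+O(1)$. Let $Y$ be the set of all these evaluation points, and define $f$ by

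$$f(0)=0,\qquad f'(x)=1-\operatorname{dist}\big(x,Y\cup[0,\infty)\big).$$

This function is 1-smooth and $f'=1$ on $Y$. The run on $f$ is therefore the same, and $v^t\not\to0$.

It remains to bound $f$ from below. Take $-R\in Y$ with $R>0$. The points of $Y$ cut $[-R,0]$ into $k\le\tau R/h+O(1)$ intervals of lengths $\ell_i$. By Cauchy–Schwarz,

$$f(-R)=\sum_i\frac{\ell_i^2}{4}-R\ \ge\ \frac{R^2}{4k}-R\ \ge\ \Big(\frac h{4\tau}-1\Big)R-O(1).$$

The lengths $\ell_i$ are uniformly bounded, and $f$ increases on $[0,\infty)$. Thus $f$ is bounded below whenever $h\ge4\tau$. □

Replacing $f(x)$ by $a^2f(x/a)$ scales the whole run by $a$. Consequently, clipping gradients or updates at a fixed threshold does not lift the ceiling.

Next we show that no choice of filters can compensate for a small $h$. The argument follows the gain-margin approach to quadratic optimization [17], and the second bound in (2) is classical. Define

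$$G(\zeta)=\sum_ja_j(\zeta)\Big(\frac{\zeta w(\zeta)}{1-\zeta}-p_j(\zeta)\Big).$$

**Lemma 1.** *Every linear method with $\rho<1$ satisfies*

$$1-\rho\le\frac{2hL}{\kappa-1},\qquad 1-\rho\le\frac2{\sqrt\kappa+1},\qquad L|G(\rho)|\ge\frac{\kappa-4}3.\tag{2}$$

*Proof.* On $\lambda x^2/2$, Equation (1) gives

$$\sum_tv^t\zeta^t=-\frac{\lambda w\sum_ja_j}{(1-\zeta)(1+\lambda G)}.$$

Fix $r\in(\rho,1)$. For $\lambda\in[\mu,1]$ this function has no pole in the disc $|\zeta|<1/r$. It follows that $1+\lambda G$ has no zero there. Otherwise, a small change of $\lambda$ within $[\mu,1]$ would move that zero off the finitely many zeros of the numerator and create a pole.

Therefore

$$\Phi=\frac{1+\mu G}{1+G}=\mu+\frac{1-\mu}{1+G}$$

is holomorphic in the disc. It omits $(-\infty,0]$, because $\Phi=-s$ means $1+\lambda G=0$ for $\lambda=(\mu+s)/(1+s)$. Since $G(0)=0$ and $(1-\zeta)G\to h$ as $\zeta\to1$, we have

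$$\Phi(0)=1,\qquad\Phi(1)=\mu,\qquad\Phi'(1)=-(1-\mu)/h.$$

The function $P=\sqrt\Phi$ maps the disc into the right half-plane and is real on the real axis. For real $\zeta$, the Schwarz–Pick lemma gives

$$|(\log P)'(\zeta)|\le\frac{2r}{1-r^2\zeta^2}.$$

Evaluating at $\zeta=1$ gives $(\kappa-1)/(2h)\le1/(1-r)$. Integrating over $[0,1]$ gives $\sqrt\kappa\le(1+r)/(1-r)$. Integrating over $[r,1]$ gives $P(r)/P(1)\le(1+r)^2/(1+r^2)\le2$. The last bound implies $|\Phi(r)-\mu|\le3\mu$, and so $|1+G(r)|\ge(\kappa-1)/3$. Letting $r\downarrow\rho$ proves (2). □

Theorem 1 and Lemma 1 together limit the speed of every safe method.

**Corollary 1.** *Every safe linear $\tau$-point method satisfies*

$$1-\rho\le\min\Big\{\frac{8\tau}{\kappa-1},\ \frac2{\sqrt\kappa+1}\Big\}.$$

In particular, every safe tuning of LAGA has $1-\rho\le8/(\kappa-1)$, however many micro-batches it accumulates.

## 4. GLIDE

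GLIDE splits the window as $\tau=n+m$, with $0\le m\le n$. It applies the current update gradually during $n$ *gliding* micro-batches. The other $m$ micro-batches are *scouts*, which visit the segment where the parameters are expected to be two windows later.

**Algorithm 1** GLIDE (worker $i$, window $t$)

1. Update velocity: $v^t\leftarrow\gamma v^{t-1}-\eta u^{t-2}$
2. Glide: $g_i^t\leftarrow\frac1n\sum_{j=1}^n\nabla F_i\big(x^t+\frac{j-1/2}{n}v^t;\ \xi_{i,j}^t\big)$
3. Scout: $\hat g_i^{t+2}\leftarrow\frac1m\sum_{j=1}^m\nabla F_i\big(x^t+(2+\frac{j-1/2}{m})v^t;\ \xi_{i,n+j}^t\big)$, or $\hat g_i^{t+2}\leftarrow g_i^t$ if $m=0$
4. Update parameters: $x^{t+1}\leftarrow x^t+v^t$
5. Non-blocking AllReduce: $u^t\leftarrow\frac1N\sum_i\big[\hat g_i^{t+2}+\gamma^2(g_i^t-\hat g_i^t)\big]$

All buffers start at zero, including $\hat g_i^0$ and $\hat g_i^1$. We write $g^t,\hat g^t$ for the averages over workers, and set $\varepsilon=1-\gamma$ and $h=\eta/\varepsilon$.

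Each message contains a new forecast and corrects an old one. GLIDE is a lagged linear $\tau$-point method with the same number of gradient computations and the same communication as LAGA. Each worker additionally stores two forecasts.

### 4.1. The Importance of Scouts

Call a lagged method a *segment method* if $y_j^t=x^t+s_jv^t$ for fixed $s_j\in[0,1]$ and $u^t=\frac1\tau\sum_j\nabla f(y_j^t)$. Its filter $w$ is otherwise arbitrary. LAGA is a segment method. So is GLIDE with $m=0$, once the filter in line 5 is absorbed into $w$.

**Theorem 2.** *For $\kappa\ge9$ and every $\tau$, each safe segment method satisfies $1-\rho\le9(\kappa-4)^{-2/3}$.*

We use Wells' extension theorem in the form of [1, Theorem 3.4], specialized to zero function values. Let $\Gamma$ be a vector field on a subset $E$ of a Hilbert space, and suppose that

$$2|\langle\Gamma(x)+\Gamma(y),x-y\rangle|\le\|x-y\|^2-\|\Gamma(x)-\Gamma(y)\|^2\qquad(x,y\in E).\tag{3}$$

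Set $q(x)=\frac12\|x\|^2+\inf_{y\in E}\{\langle\Gamma(y),x-y\rangle+\frac12\|x-y\|^2\}$. Then $f=\operatorname{conv}(q)-\frac12\|\cdot\|^2$ is 1-smooth, with $f=0$ and $\nabla f=\Gamma$ on $E$. If $\|\Gamma\|\le1$, then $q\ge\frac12\|\cdot\|^2-\frac12$, and hence $f\ge-\frac12$.

*Proof of Theorem 2.* Let $L=1$ and assume $\rho<1$. We construct a run whose gradient is always orthogonal to its velocity.

Let $(b_i)_{i\in\mathbb Z}$ be orthonormal, and let $\bar s$ be the mean of the $s_j$. Prescribe

$$u^t=\bar sb_t+(1-\bar s)b_{t-1}\qquad(t\in\mathbb Z),$$

and let $v^t=-(wu)^t$, $x^0=0$ and $x^{t+1}=x^t+v^t$. For integers $t\ge0$ and $s\in[0,1]$, define

$$X_{t+s}=x^t+sv^t,\qquad\Gamma_{t+s}=sb_t+(1-s)b_{t-1}.$$

Fix $0\le\theta<\theta'$, with $\theta'\in(k,k+1]$ for an integer $k$. The curve $\Gamma$ has speed $\sqrt2$ and diameter $\sqrt2$, so

$$\alpha:=\|\Gamma_{\theta'}-\Gamma_\theta\|\le\sqrt2\min\{\theta'-\theta,1\}.$$

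Consider the functional $\ell(x)=\sum_{i\le k}\rho^{k-i}\langle x,b_i\rangle$, which has norm $(1-\rho^2)^{-1/2}$. A segment method has $G=w\cdot(\bar s+\zeta/(1-\zeta))$. Thus, for $t\le k$,

$$\ell(v^t)=-\rho^{k-t}w(\rho)\big(\bar s+(1-\bar s)\rho\big)=-\rho^{k-t}(1-\rho)G(\rho).$$

These numbers all have the same sign. Keeping only the last $\min\{\theta'-\theta,1\}$ units of time gives

$$\beta:=\|X_{\theta'}-X_\theta\|\ge Q\min\{\theta'-\theta,1\},\qquad Q:=\rho(1-\rho)^{3/2}|G(\rho)|.$$

Because of the lag, $X_{\theta'}-X_\theta$ lies in the closed span of $\{b_i:i\le k-2\}$. It is therefore orthogonal to $\Gamma_{\theta'}$, and

$$|\langle\Gamma_\theta+\Gamma_{\theta'},X_{\theta'}-X_\theta\rangle|=|\langle\Gamma_\theta-\Gamma_{\theta'},X_{\theta'}-X_\theta\rangle|\le\alpha\beta.$$

Suppose that $Q\ge3\sqrt2$. Then $X$ is injective and $\beta\ge3\alpha$, so $2\alpha\beta\le\beta^2-\alpha^2$ and (3) holds. We obtain a 1-smooth $f\ge-\frac12$ with $\nabla f(X_\theta)=\Gamma_\theta$. Started from the history $(u^t)_{t<0}$, the method reproduces the prescribed run by induction on $t$. Along this run $\|\nabla f(x^t)\|=1$, so the method is not safe.

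A safe method therefore has $Q<3\sqrt2$. Lemma 1 gives $\rho\ge\frac12$ and $|G(\rho)|\ge(\kappa-4)/3$. Hence $(1-\rho)^{3/2}<18\sqrt2/(\kappa-4)$, which proves the claim. □

### 4.2. Non-Convex Convergence Proof of GLIDE

**Assumption 1.** *The function $f$ is $L$-smooth and $f^*=\inf f>-\infty$. Micro-batches are sampled independently, and $\nabla F_i(x;\xi)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.*

Put $\bar\sigma^2=\sigma^2/(Nm)$ if $m\ge1$, and $\bar\sigma^2=\sigma^2/(Nn)$ if $m=0$.

**Theorem 3.** *Let Assumption 1 hold, let $c=1/500$, and suppose that*

$$\delta:=1-\frac{hL}{4n}>0,\qquad\varepsilon\le c\delta,\qquad\eta L\le c,\qquad\eta L\cdot hL\le c\delta(m+1)^2.\tag{4}$$

*Then GLIDE is safe, and from rest it satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le C\Big(\frac1\eta+\frac{hL^2}\delta\Big)\Big(\frac{f(x^0)-f^*}T+\eta\bar\sigma^2\Big).\tag{5}$$

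**Corollary 2.** *A safe linear $\tau$-point method with effective learning rate $h$ exists if and only if $h<4\tau/L$. It can always be chosen lagged.*

For the corollary, take $m=0$ and let $\eta\to0$ with $h$ fixed, so that (4) holds. Necessity is Theorem 1.

*Proof of Theorem 3.* Let $d^t=\hat g^t-g^t$ be the forecast error. Lines 1 and 5 give

$$v^t=\gamma v^{t-1}-\eta(g^t+d^t-\gamma^2d^{t-2}).\tag{6}$$

From rest, this holds for all $t\ge0$. From any other history, it holds after shifting the time origin by two windows. Define

$$e^t=d^t+\gamma d^{t-1},\qquad M^t=-v^t/\eta-e^t.$$

Then (6) becomes $M^t=\gamma M^{t-1}+g^t$, so $M^t$ is a momentum buffer with no lag. Define also the energy

$$\mathcal E^t=f(x^t)-f^*+\frac{\|v^{t-1}\|^2}\eta+\eta\sum_{k=-2}^1\|d^{t+k}\|^2.$$

Write $\|v\|_T^2=\sum_{t=0}^{T-1}\mathbb E\|v^t\|^2$, and likewise for other sequences. Let $D^2=\sum_{t=-1}^{T-1}\mathbb E\|d^t\|^2$. These quantities are finite by smoothness and induction on $t$.

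The midpoint rule with $k$ points satisfies

$$\Big\|\frac1k\sum_{j=1}^k\nabla f\big(x+\tfrac{j-1/2}kv\big)-\int_0^1\nabla f(x+sv)\,ds\Big\|\le\frac{L\|v\|}{4k}.\tag{7}$$

Both $x^t$ and $v^t$ are determined before window $t$. Therefore

$$\mathbb E[f(x^{t+1})-f(x^t)]\le\mathbb E\langle g^t,v^t\rangle+\frac L{4n}\mathbb E\|v^t\|^2.$$

Summing over $t$ and using $L/(4n)=(1-\delta)/h$, we get

$$\eta\underbrace{\sum_{t=0}^{T-1}\mathbb E\langle g^t,M^t\rangle}_{(A)}+\eta\underbrace{\sum_{t=0}^{T-1}\mathbb E\langle g^t,e^t\rangle}_{(B)}\le\mathbb E\mathcal E^0+\frac{1-\delta}h\|v\|_T^2.\tag{8}$$

**Bounding (A).** The recursion for $M^t$ gives

$$2\langle g^t,M^t\rangle=\|M^t\|^2-\gamma^2\|M^{t-1}\|^2+\|g^t\|^2.$$

We have $(1-\gamma^2)/2\ge\varepsilon\gamma$ and $\eta\|M^{-1}\|^2\le3\mathcal E^0$. Since $\gamma+\varepsilon=1$, convexity also gives $\|v^t\|^2/\eta^2\le\|M^t\|^2/\gamma+\|e^t\|^2/\varepsilon$. Hence

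$$\begin{aligned}\eta\,(A)&\ge\eta\varepsilon\gamma\|M\|_T^2+\frac\eta2\|g\|_T^2-\frac32\mathbb E\mathcal E^0\\&\ge\frac{1-2\varepsilon}h\|v\|_T^2-\eta\|e\|_T^2+\frac\eta2\|g\|_T^2-\frac32\mathbb E\mathcal E^0.\end{aligned}$$

**Bounding (B).** Young's inequality gives $(B)\ge-\frac14\|g\|_T^2-\|e\|_T^2$. Moreover $\|e\|_T\le2D$. Substituting both bounds into (8),

$$\frac{\delta-2\varepsilon}h\|v\|_T^2+\frac\eta4\|g\|_T^2\le3\,\mathbb E\mathcal E^0+\underbrace{8\eta D^2}_{(C)}.\tag{9}$$

**Bounding (C).** For $t\ge2$, let $\bar d^t$ be $d^t$ with each stochastic gradient replaced by the exact gradient at the same point. Then $\mathbb E\|d^t-\bar d^t\|^2\le4\bar\sigma^2$.

Let $\Delta^t=v^t-v^{t-1}$. The visited point $x^t+sv^t$ differs from the predicted point $x^{t-2}+(2+s)v^{t-2}$ by $(1+s)\Delta^{t-1}+s\Delta^t$. If $m\ge1$, applying (7) on both segments gives

$$\|\bar d^t\|\le\frac L{4m}\big(\|v^{t-2}\|+\|v^t\|\big)+\frac{3L}2\|\Delta^{t-1}\|+\frac L2\|\Delta^t\|.$$

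If $m=0$, comparing corresponding points of windows $t-2$ and $t$ gives

$$\|\bar d^t\|\le L\big(\tfrac12\|v^{t-2}\|+\|v^{t-1}\|+\tfrac12\|v^t\|\big).$$

By (6),

$$\Big(\sum_{t=1}^{T-1}\mathbb E\|\Delta^t\|^2\Big)^{1/2}\le\varepsilon\|v\|_T+\eta\|g\|_T+2\eta D.$$

The terms $d^{-1},d^0,d^1$ are covered by $\mathcal E^0$. In both cases, Minkowski's inequality therefore gives

$$(1-4\eta L)D\le\frac{2L}{m+1}\|v\|_T+2L\varepsilon\|v\|_T+2\eta L\|g\|_T+R,$$

where $R=\sqrt{\mathbb E\mathcal E^0/\eta}+2\bar\sigma\sqrt T$. Condition (4) implies $\eta L^2/(m+1)^2\le c\delta/h$ and $\eta L^2\varepsilon^2\le c^3\delta/h$. Squaring and using $4/(1-4c)^2\le5$, we obtain

$$\begin{aligned}(C)&\le160(c+c^3)\frac\delta h\|v\|_T^2+160c^2\eta\|g\|_T^2+40\eta R^2\\&\le\frac\delta{3h}\|v\|_T^2+\frac\eta{20}\|g\|_T^2+80\,\mathbb E\mathcal E^0+320\eta\bar\sigma^2T.\end{aligned}$$

Insert this into (9), and then use the result in the last display. This yields

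$$\frac\delta h\|v\|_T^2+\eta\|g\|_T^2+\eta D^2\le C\big(\mathbb E\mathcal E^0+\eta\bar\sigma^2T\big).\tag{10}$$

The conditional mean of $g^t$ is within $L\|v^t\|/2$ of $\nabla f(x^t)$, so

$$\mathbb E\|\nabla f(x^t)\|^2\le2\,\mathbb E\|g^t\|^2+\tfrac12L^2\,\mathbb E\|v^t\|^2.$$

When $\sigma=0$, inequality (10) thus makes $v^t$ and $\nabla f(x^t)$ square-summable from every history. This proves safety.

From rest, $d^0=-g^0$ and $d^1=-g^1$ are evaluated at $x^0$, where $\|\nabla f(x^0)\|^2\le2L(f(x^0)-f^*)$. Hence $\mathbb E\mathcal E^0\le2(f(x^0)-f^*)+2\eta\bar\sigma^2$, and (5) follows. □

### 4.3. GLIDE with Accelerated Momentum

We now convert the larger learning rate into speed. The order of Corollary 1 is attained globally on all strongly convex functions, and its constant is attained on quadratics.

**Theorem 4.** *Let $\sigma=0$, let (4) hold with $\delta\ge\frac12$, and let $f$ be $L$-smooth and $\mu$-strongly convex. With $K=1/\varepsilon+1/(h\mu)$, GLIDE started from rest satisfies*

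$$f(x^t)-f^*\le CK\Big(1-\frac1{CK}\Big)^t\big(f(x^0)-f^*\big).$$

**Corollary 3.** *Take $\varepsilon=ch\mu/2$. Both of the following tunings are safe:*

- *$m=\lfloor\tau/2\rfloor$ and $hL=\min\{\tau,\sqrt\kappa\}$, which gives $K=O(\kappa/\tau+\sqrt\kappa)$.*
- *$m=0$ and $hL=\min\{\tau,\kappa^{1/3}\}$, which gives $K=O(\kappa/\tau+\kappa^{2/3})$.*

Both tunings have $\delta\ge\frac12$, $\varepsilon\le c/2$ and $\eta L=\frac c2(hL)^2/\kappa\le c/2$. The last condition in (4) follows from $\tau\le(m+1)^2$ in the first case, and from $(hL)^3\le\kappa$ in the second.

*Proof of Theorem 4.* Place the minimizer at $0$ and let $T=\infty$. By (10),

$$\|v\|_T^2\le Ch\mathcal E^0,\qquad\eta D^2\le C\mathcal E^0,\qquad\|M\|_T\le\frac{\|v\|_T}\eta+2D\le\frac{C\sqrt{h\mathcal E^0}}\eta.$$

The sum $S=\sum_{t\ge0}(f(x^t)-f^*)$ is finite because the gradients are square-summable. Strong convexity gives $\|x\|_T^2\le2S/\mu$.

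For each gliding point $y$ of window $t$, smoothness and then convexity give

$$f(x^t)\le f(y)+\langle\nabla f(y),x^t-y\rangle+\tfrac L2\|v^t\|^2\le f^*+\langle\nabla f(y),x^t\rangle+\tfrac L2\|v^t\|^2.$$

Average over $y$, substitute $g^t=M^t-\gamma M^{t-1}$, and sum by parts:

$$\begin{aligned}S&\le\sum_{t\ge0}\langle M^t,\varepsilon x^t-\gamma v^t\rangle-\gamma\langle M^{-1},x^0\rangle+\frac L2\|v\|_T^2\\&\le C\Big(\sqrt{\frac{\mathcal E^0S}{h\mu}}+\frac{\mathcal E^0}\varepsilon+\frac{\mathcal E^0}{\sqrt{\varepsilon h\mu}}+hL\,\mathcal E^0\Big).\end{aligned}$$

Since $hL\le1/\varepsilon$, this implies $S\le CK\mathcal E^0$. Adding the bounds on $v$ and $d$ gives $\sum_{t\ge0}\mathcal E^t\le CK\mathcal E^0$.

Any time can serve as the origin in this argument. The tails $R_t=\sum_{k\ge t}\mathcal E^k$ therefore satisfy $R_t\le CK(R_t-R_{t+1})$, that is, $R_{t+1}\le(1-1/(CK))R_t$. The theorem follows from $f(x^t)-f^*\le R_t$ and $\mathcal E^0\le2(f(x^0)-f^*)$. □

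**Theorem 5.** *For each $\delta\in(0,\frac12]$ there is $c_\delta>0$ such that, whenever $\tau^2\le c_\delta\kappa$, GLIDE has a safe tuning with*

$$1-\rho\ge8(1-\delta)^3\,\tau/\kappa.$$

*Proof.* Choose $m=\lfloor\delta\tau\rfloor$, $hL=4(1-\delta)n$ and $\varepsilon=4(1-\delta)h\mu$. Then

$$\varepsilon\le\frac{16\tau}\kappa,\qquad\eta L\le\frac{64\tau^2}\kappa,\qquad\frac{\eta L\cdot hL}{(m+1)^2}\le\frac{256\tau}{\delta^2\kappa}.$$

All three tend to zero with $c_\delta$. For small $c_\delta$, condition (4) therefore holds, and also $\varepsilon\le4\gamma h\mu$.

On $\lambda x^2/2$ we have $g^t=\lambda(x^t+\frac12v^t)$ and $\hat g^{t+2}=\lambda(x^t+sv^t)$, where $s=\frac52$ if $m\ge1$ and $s=\frac12$ if $m=0$. Substituting $x^t=z^t$ shows that the nonzero characteristic roots solve

$$z+\frac\gamma z-1-\gamma+\eta\lambda\Psi(z)=0,\tag{11}$$

where

$$\Psi(z)=z^{-2}\Big[(1-\gamma^2z^{-2})\big(1+s(z-1)\big)+\gamma^2\frac{1+z}2\Big].$$

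Direct computation gives $\Psi(1)=1$ and $\Psi'(z)=\frac12+O(\varepsilon+|z-1|)$ near $1$.

Suppose that a root has $|z|>\sqrt\gamma$. The function $\Psi$ is uniformly bounded on $|z|\ge\frac12$, so $|z-1||z-\gamma|\le C\eta L|z|$. Hence $|z-1|=O(\varepsilon+\sqrt{\eta L})$. For small $c_\delta$, the root thus lies in a disc around $1$ on which $\operatorname{Re}\Psi>0$ and $\operatorname{Re}\Psi'>0$.

If $z$ is not real, integrating $\Psi'$ vertically shows that $\operatorname{Im}\Psi(z)$ has the sign of $\operatorname{Im}z$. The same is true of $\operatorname{Im}(z+\gamma/z)=(1-\gamma/|z|^2)\operatorname{Im}z$. This contradicts (11).

If $z$ is real, (11) reads $(1-z)(z-\gamma)=\eta\lambda z\Psi(z)$. The right side is positive, so $z\in(\sqrt\gamma,1)$. On this interval $z\Psi(z)\ge1-\frac34\varepsilon-O(\varepsilon^2)>\gamma$. The right side therefore exceeds $\varepsilon h\mu\gamma\ge\varepsilon^2/4$. The left side is at most $\varepsilon^2/4$, which is again a contradiction.

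Thus $\rho\le\sqrt\gamma\le1-\varepsilon/2$. Finally, $\varepsilon/2=8(1-\delta)^2n/\kappa$ and $n\ge(1-\delta)\tau$. □

## 5. Scalability

This section translates the bounds into wall-clock time. The comparison is theoretical, and we report no experiments. Table 1 combines Corollaries 1 and 3 with Theorems 2 and 5.

TABLE 1: Smallest $1/(1-\rho)$ among safe linear methods, as $\kappa\to\infty$

| Placement of the $\tau$ micro-batches | Windows |
|---|---|
| All at one point, as in SSGD and LAGA | $(1+o(1))\,\kappa/8$ |
| On the update segment, lagged | $\Theta(\kappa/\tau+\kappa^{2/3})$ |
| Unrestricted, lagged or not | $\Theta(\kappa/\tau+\sqrt\kappa)$ |
| Unrestricted, with $\tau=o(\sqrt\kappa)$ | $(1+o(1))\,\kappa/(8\tau)$ |

Let one micro-batch take time $T_{comp}$ and one AllReduce take time $T_{comm}$, as in [8]. Every window lasts at least $\max\{\tau T_{comp},T_{comm}\}$. By Corollary 1, for any safe linear method and any $\tau$, the duration of $1/(1-\rho)$ windows is at least

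$$\max\Big\{\frac{\kappa-1}8\,T_{comp},\ \frac{\sqrt\kappa+1}2\,T_{comm}\Big\}.$$

Now take $\tau=\lceil T_{comm}/T_{comp}\rceil$, the amount of accumulation that eliminates idle time in [8]. A safe tuning of LAGA then needs at least $(\kappa-1)T_{comm}/8$. GLIDE needs $O(\kappa T_{comp}+\sqrt\kappa\,T_{comm})$, which matches the lower bound.

If $T_{comm}=o(\sqrt\kappa\,T_{comp})$, the time of GLIDE is $(1+o(1))\kappa T_{comp}/8$. To leading order, no safe linear method is faster even when communication is free.

## 6. Conclusions

Accumulating at different points is strictly stronger than using one large batch. It raises the ceiling on the safe effective learning rate from $4/L$ to exactly $4\tau/L$. The resulting speedup is linear in $\tau$ up to order $\kappa^{1/3}$ on the update segment, and up to order $\sqrt\kappa$ with scouts. The lag changes neither the ceiling nor the order of the best rate.

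The lower bounds concern deterministic linear methods with constant coefficients and identical replicas. They do not cover restarts, line searches or random evaluation points. The speedups concern the noiseless, strongly convex rate of a method that must also converge on every smooth non-convex function. We do not claim a better worst-case non-convex rate: the first term of (5) grows with $h$, and its noise term does not vanish as $\eta\to0$. Whether random placement can attain these rates with fewer micro-batches remains open.
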